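\documentclass[11pt]{amsart}
\usepackage[hmargin=1in,height=8.8in]{geometry}
\usepackage{amssymb,amsthm,times}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title[The dual characterization of optimal stopping]{The Egami--Koike characterization of optimal stopping: a correction and an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Egami and Koike approximate the stopping region of a strong Feller process, for a nonnegative continuous reward $g$ vanishing at infinity, by repeatedly adding the maximizers of an error function. Their main result asserts that the limiting set $A_\infty$ is optimal if every point of $\overline{A_\infty}$ is regular for $\overline{A_\infty}$. We show that this is false as printed, and that it is true if every point of $\overline{A_\infty}$ is regular for $A_\infty$ itself. More precisely, under their other hypotheses, $A_\infty$ is optimal if and only if its hitting payoff equals $g$ on $\overline{A_\infty}$. The proof rests on one inequality, obtained directly from the definition of the stopping region. It needs neither the least excessive majorant theorem, nor the existence of an optimal stopping time, nor any theorem of potential theory.
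\end{abstract}

\maketitle

\noindent{\small\textbf{Key words:} Optimal stopping; Duality gap; Strong Feller processes; Regular points.}

\section{Introduction}\label{sec:intro}

\subsection{Problem setting and our goal}
Consider a right-continuous strong Markov process $X$ with the strong Feller property on a locally compact separable metric space $E$. Fix a reward $g\ge0$ in $\mathcal{C}_0(E)$. The value function and the stopping region are
\[
v(x)=\sup_\tau \E_x[g(X_\tau)],\qquad \Gamma=\{x\in E: v(x)=g(x)\},
\]
where $\tau$ ranges over all stopping times. No reward is paid if $\tau=\infty$ or if the process has been killed.

For a non-empty Borel set $A$, put $T_A=\inf\{t>0:X_t\in A\}$ and
\[
H_Ag(x)=\E_x[g(X_{T_A})],\qquad e_A=g-H_Ag,\qquad D(A)=\sup_E e_A .
\]
Following Egami and Koike \cite{EK}, we call $e_A$ the \emph{error function} and $D(A)$ the \emph{duality gap}. A point $x$ is \emph{regular} for $A$ if $\p_x(T_A=0)=1$. We work with sets for which
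\begin{equation}\label{eq:R}
\text{every point of $A$ is regular for $A$.}
\end{equation}

The main result of \cite{EK}, Proposition 3.1 there, concerns an increasing sequence of sets $A_n$ satisfying \eqref{eq:R}, with union $A_\infty$ and error functions $e_n=e_{A_n}$. Its hypotheses are:
\begin{itemize}
\item[(i)] $A_n\subset\Gamma$ for all $n$;
\item[(ii)] $\argmax e_n\subset A_{n+1}$ for all $n$;
\item[(iii)] every point of $\overline{A_\infty}$ is regular for $\overline{A_\infty}$.
\end{itemize}
Its conclusion is that $D(A_\infty)=0$ and $v=H_{A_\infty}g$. Our goal is to reach this conclusion from first principles.

One correction is unavoidable: \emph{with \textup{(iii)} as printed, the statement is false}. The proof in \cite{EK} uses (iii) once, to infer that
\begin{itemize}
\item[(iii$^*$)] $H_{A_\infty}g=g$ on $\overline{A_\infty}$.
\end{itemize}
Regularity for the closure does not give this. The inference is valid if (iii) is read as
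\begin{itemize}
\item[(iii$'$)] every point of $\overline{A_\infty}$ is regular for $A_\infty$.
\end{itemize}
We prove that, under (i) and (ii), the conclusion is \emph{equivalent} to (iii$^*$). Our statement therefore covers every case in which the printed conclusion is true. Transience, which is assumed in \cite{EK}, is not needed.

\subsection{Earlier work and our contributions}
The only earlier argument that we know is the one in \cite{EK}. It draws on two theorems of optimal stopping \cite{Shiryaev}: $v$ is the least excessive majorant of $g$, and stopping on $\Gamma$ is optimal. It also draws on three results of potential theory \cite{BG,CW}: hitting operators preserve excessive functions, hitting distributions are carried by the fine closure, and excessive functions of a strong Feller process are lower semi-continuous. It then proceeds through four lemmas and an application of Dini's theorem to truncated error functions.

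We replace the five imported results by a single inequality,
\[
H_tH_Ag\le H_Bg\qquad(t\ge0),
\]
where $(H_t)$ is the semigroup of $X$ and $A\subset B$ are subsets of $\Gamma$ satisfying \eqref{eq:R}. Its proof takes a few lines. It uses nothing about $v$ beyond the definition, not even measurability. The case $t=0$ makes the error functions decrease. The case $A=B$ makes them upper semi-continuous and bounds $v$ from above. It then remains only to intersect a decreasing sequence of compact sets.

The scheme and the majorant $H_Ag+D(A)$ are due to Egami and Koike. We keep their passage to the limit in the entry times, and our compactness step is the usual proof of the theorem of Dini that they invoke. A similar step gives the convergence of Kelley's cutting-plane method \cite{Kelley}. Two further devices are classical: obtaining semi-continuity by delaying a hitting time \cite{CW}, and verification by optional sampling \cite{Shiryaev}. Monotone comparisons of hitting payoffs also underlie the improvement algorithms for Markov chains in \cite{CIL,MV}, and they appear in Moriarty's different construction for diffusions \cite{Moriarty}.

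Section \ref{sec:prelim} fixes conventions. Section \ref{subsec:char} contains the proof, and Section \ref{subsec:alg} verifies (iii$'$) for two infinite-horizon algorithms. Section \ref{sec:examples} gives two counterexamples to the printed statement.

\section{Preliminaries}\label{sec:prelim}
The filtration is right-continuous and completed in the usual way, so entry times of Borel sets are stopping times. The cemetery $\Delta$ is absorbing, $X_\infty=\Delta$, and all functions vanish at $\Delta$.

Write $H_tf(x)=\E_x[f(X_t)]$. The strong Feller property says that $H_tf$ is continuous when $t>0$ and $f$ is bounded and Borel. It extends to bounded universally measurable $f$, such as $H_Ag$: to check continuity along a sequence, replace $f$ by a Borel function that agrees with it almost everywhere for the countably many laws involved.

By right-continuity of the paths and bounded convergence,
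\begin{equation}\label{eq:rc}
\tau_k\downarrow\tau\quad\text{implies}\quad \E_x[g(X_{\tau_k})]\to\E_x[g(X_\tau)].
\end{equation}

For a stopping time $\sigma$, let $\tau_A(\sigma)=\inf\{s\ge\sigma:X_s\in A\}$. If $A$ satisfies \eqref{eq:R}, then $\tau_A(0)=T_A$ almost surely from every starting point. For such $A$, and for bounded universally measurable $f$, the strong Markov property at $\sigma$ gives
\begin{align}
\E_x[H_Ag(X_\sigma)]&=\E_x[g(X_{\tau_A(\sigma)})],\label{eq:delay}\\
\E_x[f(X_{t\vee\sigma})]&=\E_x[(H_{(t-\sigma)^+}f)(X_\sigma)].\label{eq:markov}
\end{align}
Since $\tau_A(s)\downarrow T_A$ as $s\downarrow0$, it follows from \eqref{eq:rc} and \eqref{eq:delay} that
\begin{equation}\label{eq:zero}
H_sH_Ag\to H_Ag\quad\text{pointwise as }s\downarrow0 .
\end{equation}

\section{Main Result}\label{sec:main}

\subsection{The characterization and its proof}\label{subsec:char}

\begin{definition}
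A set is \emph{admissible} if it is a non-empty Borel subset of $\Gamma$ satisfying \eqref{eq:R}.
\end{definition}

If $A$ is admissible, then $e_A=0$ on $A$, so $D(A)\ge0$. A countable union of admissible sets is admissible.

\begin{proposition}\label{prop:main}
Let $X$ be a right-continuous, strong Markov, strong Feller process on $E$, and let $0\le g\in\mathcal{C}_0(E)$. Let $A_1\subset A_2\subset\cdots$ be admissible sets with $\argmax e_n\subset A_{n+1}$ for all $n$. Put $A_\infty=\bigcup_nA_n$ and $e_\infty=e_{A_\infty}$. Then
\begin{equation}\label{eq:main}
\lim_{n\to\infty}D(A_n)=D(A_\infty)=\max_{\overline{A_\infty}}e_\infty .
\end{equation}
Moreover, the three statements
\[
D(A_\infty)=0,\qquad v=H_{A_\infty}g,\qquad H_{A_\infty}g=g\ \text{ on }\overline{A_\infty}
\]
are equivalent. They hold whenever every point of $\overline{A_\infty}$ is regular for $A_\infty$.
\end{proposition}

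One lemma suffices. It says that once the process has reached $B\subset\Gamma$, nothing is gained by waiting for a later visit to $A$.

\begin{lemma}\label{lem:key}
If $A\subset B$ are admissible, then $H_tH_Ag\le H_Bg$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Put $u=H_Ag$. By \eqref{eq:delay}, $H_su$ is the expected reward of a stopping time, so $H_su\le v=g$ on $B$. Hence
\begin{equation}\label{eq:closure}
H_su\le g\quad\text{on }\overline B,\qquad s\ge0,
\end{equation}
by continuity when $s>0$, and then by \eqref{eq:zero} when $s=0$.

Let $T=\tau_B(0)$, so that $X_T\in\overline B\cup\{\Delta\}$ by right-continuity. The process does not visit $A$ before $T$, so $\tau_A(t)=\tau_A(t\vee T)$. Applying \eqref{eq:delay}, \eqref{eq:markov} and \eqref{eq:closure} in turn,
\[
H_tu(x)=\E_x[u(X_{t\vee T})]=\E_x[(H_{(t-T)^+}u)(X_T)]\le\E_x[g(X_T)]=H_Bg(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
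Let $A$ be admissible and $u=H_Ag$. The lemma with $B=A$ gives $H_tu\le u$, which has two consequences. First, by \eqref{eq:zero}, $u=\sup_{t>0}H_tu$ is a supremum of continuous functions, so $e_A$ is upper semi-continuous. Second, $u(X_t)$ is a nonnegative supermartingale. Given a stopping time $\tau$, put $\tau_k=2^{-k}\lceil2^k\tau\rceil$. Since $g\le u+D(A)$, optional sampling in discrete time gives $\E_x[g(X_{\tau_k})]\le u(x)+D(A)$. By \eqref{eq:rc} the same bound holds for $\tau$. Thus
\begin{equation}\label{eq:bound}
H_Ag\le v\le H_Ag+D(A).
\end{equation}

The lemma with $t=0$ shows that $e_n$ decreases. Its limit is $e_\infty$ by \eqref{eq:rc}, because $T_{A_n}\downarrow T_{A_\infty}$. So $\delta:=\lim_nD(A_n)\ge D(A_\infty)\ge0$. To prove \eqref{eq:main}, we need a point of $\overline{A_\infty}$ at which $e_\infty\ge\delta$. If $\delta=0$, any point of $A_\infty$ will do. If $\delta>0$, consider
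\[
K_n=\overline{A_\infty}\cap\{e_n\ge\delta\}.
\]
These are decreasing closed subsets of the compact set $\{g\ge\delta\}$. The function $e_n$ attains its supremum $D(A_n)\ge\delta>0$, since it is upper semi-continuous and $e_n\le g\in\mathcal{C}_0(E)$. Its maximizers lie in $A_{n+1}$, so $K_n\ne\emptyset$. Hence the $K_n$ have a common point, and $e_\infty\ge\delta$ there. This proves \eqref{eq:main}.

Finally, if $H_{A_\infty}g=g$ on $\overline{A_\infty}$, then $D(A_\infty)=0$ by \eqref{eq:main}. If $D(A_\infty)=0$, then $v=H_{A_\infty}g$ by \eqref{eq:bound}. If $v=H_{A_\infty}g$, then $H_{A_\infty}g\ge g$, with equality on $\overline{A_\infty}$ by \eqref{eq:closure}. The last assertion holds because $H_{A_\infty}g=g$ at every point regular for $A_\infty$.
\end{proof}

\subsection{Algorithms}\label{subsec:alg}
The proof above did not need to know that maximizers lie in $\Gamma$, which is Lemma 3.3 of \cite{EK}. That fact is needed to run the algorithms, and it is immediate from \eqref{eq:bound}. If $A$ is admissible and $e_A(x)=D(A)$, then
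\[
v(x)\le H_Ag(x)+e_A(x)=g(x).
\]
So $\argmax e_A$ is a closed subset of $\Gamma$. The same is true of $\argmax g$, because $v\le\max g$.

Corollary 3.1 of \cite{EK} assumes only that each point is regular for itself. Section \ref{subsec:chain} shows that this is not enough. It is enough for strong Feller L\'evy processes.

\begin{corollary}\label{cor:levy}
Let $X$ be a strong Feller L\'evy process on $\R$, possibly killed at an independent exponential time, for which $0$ is regular for $\{0\}$. Put $A_1=\argmax g$ and $A_{n+1}=A_n\cup\argmax e_n$. Then $D(A_\infty)=0$ and $v=H_{A_\infty}g$.
\end{corollary}

\begin{proof}
Every Borel set satisfies \eqref{eq:R}, so each $A_n$ is admissible by induction. Fix $t>0$ and let $p(y)=\p_y(T_{\{0\}}<t)$. This is the supremum over $0<s<t$ of the functions $y\mapsto\p_y(\tau_{\{0\}}(s)<t)$, which are continuous by the Markov and strong Feller properties. So $p$ is lower semi-continuous, and $p(0)=1$. If $a_k\in A_\infty$ and $a_k\to x$, then
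\[
\p_x(T_{A_\infty}<t)\ge p(x-a_k)\to1 .
\]
As $t$ is arbitrary, (iii$'$) holds.
\end{proof}

\begin{corollary}\label{cor:convex}
Let $E\subset\R^d$ be open, and suppose that every point of $E$ is regular for each truncated open cone in $E$ with vertex at that point. Suppose that $\Gamma$ is convex, and that $A_1\subset\Gamma$ is compact and convex with non-empty interior. Put $A_{n+1}=\operatorname{conv}(A_n\cup\argmax e_n)$. Then $D(A_\infty)=0$ and $v=H_{A_\infty}g$.
\end{corollary}

\begin{proof}
If $A$ is convex with non-empty interior, then each point of $\overline A$ is the vertex of a truncated open cone contained in $A$. By induction, each $A_n$ is therefore $\sigma$-compact, convex and admissible. The same observation applied to $A_\infty$ gives (iii$'$).
\end{proof}

The Kou process of \cite[Section 5.1]{EK} satisfies the assumptions of Corollary \ref{cor:levy}. Non-degenerate Brownian motion, with or without exponential killing, satisfies the cone assumption of Corollary \ref{cor:convex}. We make no claim about the finite-horizon algorithm of \cite{EK}: the space-time process is not strong Feller, so neither their proposition nor ours applies to it directly.

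\section{Examples}\label{sec:examples}
In both examples $X$ is a transient Feller process with the strong Feller property. Each $A_n$ satisfies \eqref{eq:R}, and (i), (ii) and (iii) hold. Nevertheless $D(A_\infty)>0$.

\subsection{A Markov chain}\label{subsec:chain}
Take the compact set
\[
E=\{-\tfrac12,0\}\cup\{1/k:k\ge1\}\subset\R,\qquad g(x)=1+x .
\]
From $1/k$ the process jumps to $0$ at rate $k$. At $0$ and at $-\frac12$ it stays put until it is killed, at rate $1$. The expected lifetime is at most $2$, so $X$ is transient. For bounded $f$ and $t>0$,
\[
H_tf(1/k)=e^{-kt}f(1/k)+f(0)\int_0^tke^{-ks}e^{-(t-s)}\,ds\longrightarrow e^{-t}f(0)=H_tf(0)
\]
as $k\to\infty$. Since $0$ is the only non-isolated point, $X$ is strong Feller.

The reward never increases along a path, so $v=g$ and $\Gamma=E$. The process holds at every state, so every subset of $E$ satisfies \eqref{eq:R}. Thus (i) and (iii) are automatic.

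Let $A_n=\{1,\frac12,\dots,\frac1n\}$. This set cannot be reached from outside, so $e_n=g\mathbf 1_{E\setminus A_n}$ and $\argmax e_n=\{\frac1{n+1}\}$. Hence (ii) holds. In fact $(A_n)$ is exactly the sequence produced by \cite[Corollary 3.1]{EK}. But
\[
H_{A_\infty}g(0)=0<1=v(0),\qquad D(A_\infty)=1 .
\]
Replacing $A_\infty$ by its closure in the conclusion does not help, since $H_{\overline{A_\infty}}\,g(-\frac12)=0<v(-\frac12)$.

\subsection{A stable process}
The failure is not caused by the reducibility of the chain. Let $X$ be the symmetric $\alpha$-stable process on $\R$ with $0<\alpha<1$. Let $\nu$ be the standard normal law, with density $\varphi$, and put
\[
g(x)=\E_x\int_0^\infty\varphi(X_t)\,dt=c_\alpha\int|z|^{\alpha-1}\varphi(x-z)\,dz .
\]
This function is positive, real analytic and in $\mathcal{C}_0(\R)$. The strong Markov property gives $\E_x[g(X_\tau)]\le g(x)$ for all $\tau$, so $\Gamma=\R$. We need two observations.

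First, let $A$ be a non-empty finite union of bounded open intervals with $D(A)>0$. We claim that $\argmax e_A$ is finite. By symmetry and the zero-one law, every point of $\overline A$ is regular for $A$. So the compact set $\argmax e_A$ is disjoint from $\overline A$. Hunt's switching identity \cite[Theorem VI.1.16]{BG} states here that $\E_x[|X_{T_A}-y|^{\alpha-1};\,T_A<\infty]$ is symmetric in $x$ and $y$. It gives
\[
H_Ag(x)=c_\alpha\,\E_\nu\big[|x-X_{T_A}|^{\alpha-1};\,T_A<\infty\big],
\]
so $e_A$ is real analytic off $\overline A$. If $\argmax e_A$ were infinite, it would contain a whole component of $\R\setminus\overline A$. Being closed, it would then meet $\overline A$, a contradiction.

Second, $g(y)\ge\p_y(T_{(-1,1)}<\infty)\min_{[-1,1]}g$, so this probability tends to $0$ as $|y|\to\infty$. By scaling and bounded convergence, $\p_\nu(T_{(a-r,a+r)}<\infty)\to0$ as $r\downarrow0$, for every $a$.

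Now fix $\varepsilon>0$ with $\varepsilon\max g<\int g\,d\nu$. For every non-empty Borel set $A$,
\begin{equation}\label{eq:small}
\p_\nu(T_A<\infty)\le\varepsilon\quad\text{implies}\quad D(A)\ge\int e_A\,d\nu>0 .
\end{equation}
Enumerate the rationals as $q_1,q_2,\dots$. Choose a bounded open interval $A_1\ni q_1$ with $\p_\nu(T_{A_1}<\infty)<\varepsilon$. Given $A_n$ with this strict bound, the set $\argmax e_n$ is finite by \eqref{eq:small} and the first observation. Form $A_{n+1}$ by adding open intervals around its points and around $q_{n+1}$. By the second observation, they can be taken short enough to preserve the strict bound.

Each $A_n$ is open and so satisfies \eqref{eq:R}. Conditions (i) and (ii) hold by construction, and (iii) holds because $\overline{A_\infty}=\R$. Yet $\p_\nu(T_{A_\infty}<\infty)\le\varepsilon$, so $D(A_\infty)>0$ by \eqref{eq:small}.

\begin{thebibliography}{9}
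\small

\bibitem{BG} R.~M. Blumenthal and R.~K. Getoor. \emph{Markov Processes and Potential Theory}. Academic Press, 1968.

\bibitem{CIL} S.~Christensen, A.~Irle, and J.~P. Lemburg. Flexible forward improvement iteration for infinite time horizon Markovian optimal stopping problems. arXiv:2111.13443, 2021.

\bibitem{CW} K.~L. Chung and J.~B. Walsh. \emph{Markov Processes, Brownian Motion, and Time Symmetry}. Springer, second edition, 2005.

\bibitem{EK} M.~Egami and T.~Koike. A dual characterization and algorithm of general optimal stopping. arXiv:2610.09669, 2026.

\bibitem{Kelley} J.~E. Kelley, Jr. The cutting-plane method for solving convex programs. \emph{J. Soc. Indust. Appl. Math.}, 8:703--712, 1960.

\bibitem{MV} L.~Miclo and S.~Villeneuve. On a monotone dynamic approach to optimal stopping problems for continuous-time Markov chains. arXiv:1904.10685, 2019.

\bibitem{Moriarty} J.~Moriarty. Iterated harmonic envelopes for multidimensional optimal stopping. arXiv:2505.09725, version of November 2026.

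\bibitem{Shiryaev} A.~N. Shiryaev. \emph{Optimal Stopping Rules}. Springer, 2008.

\end{thebibliography}

\end{document}
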